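\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[sort,comma]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\LL}{\mathcal L}
\newcommand{\GG}{\mathcal G}
\newcommand{\II}{\mathcal I}
\newcommand{\A}{\mathscr A}
\newcommand{\e}{\varepsilon}
\newcommand{\1}{\mathbf 1}

\begin{document}

\title{Long-Horizon Expansions and the Exact Exponential Rate in an Ergodic Two-Sided Singular Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
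\maketitle

\begin{abstract}
This paper studies the two-sided singular control problem of Kunwai, Xi, Yin and Zhu, which arises in harvesting and in reversible investment. We assume continuous data, nondegenerate noise, and a strict inequality that makes both ends of the state space unprofitable. No concavity, unimodality, or uniqueness of the optimal barriers is required. The Ces\`aro limit is refined to $V_T(x)=\lambda_0T+u(x)+\kappa+o(1)$, where the supremum norm of the error is exactly $e^{-(\gamma+o(1))T}$. The profile $u$ is explicit and $\gamma>0$ is the least of an explicit family of Sturm--Liouville eigenvalues. If $\gamma$ is the spectral gap of the optimally reflected diffusion and the barriers are degenerate of at most finite order, we also find the leading term of the error between the barriers. The discounted value is determined up to $O(r)$ and has the same profile $u$.

\medskip\noindent{\bf Key Words.} Ergodic singular control, Ces\`aro limit, Abelian limit, coupling, spectral gap.

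\medskip\noindent{\bf MR Subject Classification.} 93E20, 60J60, 35B40.
\end{abstract}

\section{Introduction}

Harvesting with renewal, reversible investment, and dividend payment with capital injection lead to a common model. A one-dimensional diffusion yields a running reward. It can be lowered, which earns $c_1$ per unit, or raised, which costs $c_2>c_1$ per unit. The long-term average criterion is convenient for such models because its optimal policies are stationary. Planning horizons are finite, however, and one would like to know how accurately the ergodic problem describes the value $V_T$ for a long horizon $T$, or the value $V_r$ for a small discount rate $r$.

Theorem 2.1 of \cite{KXYZ} states that reflection at two barriers attains the ergodic value $\lambda_0$ and that
\begin{equation}\label{e:old}
\lim_{r\downarrow0}rV_r(x)=\lambda_0=\lim_{T\to\infty}V_T(x)/T .
\end{equation}
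It rests on three hypotheses. The first concerns the ends of the state space and the existence of a profitable reflection policy. The second is that every $V_r$ is a $C^2$ solution of a free boundary problem with a single interval of inaction. The third is smoothness of the data.

Limits of the form \eqref{e:old} go back to \cite{Kar}; for the Abelian limit see also \cite{Wee}, \cite{CDF} and \cite{LLZ}. Two-sided ergodic problems are solved under shape conditions in \cite{JZ}, \cite{Alv} and \cite{CMO}. Recently \cite{Saa} obtained the ergodic value and the Abelian limit without unimodality, for one-sided control with no running reward. The limit theorems just mentioned describe the leading order of the values. Exponential convergence of $V_T-\lambda_0T$ is known in other settings, such as finite Markov decision processes (\cite{SF}) and control of the drift (\cite{HM,Con}). \cite{CSV} prove exponential convergence for the parabolic obstacle problem. These results do not cover the present problem, and we know of no earlier determination of the exact exponent for it.

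We drop the second hypothesis of \cite{KXYZ}, weaken the first, and replace the third by continuity. Under the resulting Assumption \ref{ass} we prove that
\[
\sup_{x\ge0}|V_T(x)-\lambda_0T-u(x)-\kappa|=e^{-(\gamma+o(1))T}
\]
for a constant $\kappa$, with explicit $u$ and $\gamma\in(0,\infty)$. We also determine $V_r$ up to an error $O(r)$. When several pairs of barriers are optimal, both expansions select the lowest pair. The exponent $\gamma$ need not be the spectral gap of the optimal state process: it can be set by an interval which that process never visits. When $\gamma$ is the spectral gap and a finite-order nondegeneracy condition holds, we obtain a nonzero third term in the expansion of $V_T$ between the barriers. This covers the geometric Brownian motion and Verhulst--Pearl models solved in \cite{KXYZ}.

Our approach is probabilistic. We rewrite the reward as $\lambda_0T$ plus boundary terms minus a nondecreasing loss, and we couple an arbitrary control with an independent one whose loss is almost zero. Running independent processes until they meet is Doeblin's idea. The use of an eigenfunction as a distance to get a sharp rate comes from \cite{CW}; compare \cite{AC}. Couplings of controlled diffusions are central in \cite{Con}. The difficulty here is that a singular controller can evade the meeting at an arbitrarily small cost per unit near the free boundaries, which may be infinite in number. We handle this with a Lyapunov function of the two states whose increase is paid for by the loss. The role of invariant measures in the Abelian expansion parallels the selection principle of \cite{DFIZ}.

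Section \ref{s:form} formulates the problem and states the results, and Section \ref{s:prel} contains the preliminaries. Sections \ref{s:abel} and \ref{s:ces} treat the Abelian and Ces\`aro limits. The third term is derived in Section \ref{s:third}. Section \ref{s:gbm} gives examples based on geometric Brownian motion.

\section{Formulation and Main Results}\label{s:form}

Let $0<c_1<c_2$, and let $\mu,\sigma,h$ be real functions on $[0,\infty)$ with $h\ge0$. We use the weak formulation. A \emph{control from $x\ge0$} consists of a filtered probability space, a Brownian motion $W$, and adapted c\`adl\`ag processes $X\ge0$, $\xi$, $\eta$ such that
\[
\dd X_t=\mu(X_t)\dd t+\sigma(X_t)\dd W_t+\dd\xi_t-\dd\eta_t,\qquad X_{0-}=x .
\]
Here $\xi-\eta$ is the minimal Jordan decomposition of a process of locally bounded variation, and $\xi_{0-}=\eta_{0-}=0$. We denote the control simply by $X$. It is \emph{admissible}, written $X\in\A_x$, if $\E\xi_T$ is bounded by a polynomial in $T$. With $R_t=\int_0^th(X_{t'})\dd t'+c_1\eta_t-c_2\xi_t$, the three values are
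\[
\lambda_0=\sup_{\A_x}\liminf_{T\to\infty}\frac{\E R_T}{T},\qquad
V_r(x)=\sup_{\A_x}\E\int_{[0,\infty)}e^{-rt}\dd R_t,\qquad
V_T(x)=\sup_{\A_x}\E R_T .
\]
The scale density, speed density and generator are
\[
s(x)=\exp\Big\{-\int_1^x\frac{2\mu}{\sigma^2}\Big\},\qquad m=\frac1{\sigma^2s},\qquad
\LL f=\tfrac12\sigma^2f''+\mu f'=\frac1{2m}\Big(\frac{f'}s\Big)' .
\]
For $0<a<b<\infty$ put $S[a,b]=\int_a^bs$, $M[a,b]=\int_a^bm$, and $\nu_{a,b}(f)=\int_a^bfm/M[a,b]$. The diffusion reflected on $[a,b]$ has invariant law $\nu_{a,b}$ and long-term average reward
\[
\lambda(a,b)=\nu_{a,b}(h)+\frac1{2M[a,b]}\Big(\frac{c_1}{s(b)}-\frac{c_2}{s(a)}\Big).
\]
Let $\lambda_*=\sup_{a<b}\lambda(a,b)$ and $\pi_i=h+c_i\mu$. The following is assumed throughout.

\begin{assumption}\label{ass}
The functions $\mu,\sigma,h$ are continuous on $(0,\infty)$, $\sigma^2>0$ there, and
\[
\pi_2(0)<\lambda_*,\qquad \limsup_{x\downarrow0}\pi_2(x)<\lambda_*,\qquad \limsup_{x\to\infty}\pi_1(x)<\lambda_* .
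\]
\end{assumption}

Assumption 3.2 of \cite{KXYZ} says that $\pi_2(0+)\le0$, $\pi_1(\infty)<0$ and $\lambda_*>0$, so it implies the last two inequalities. The first is present only because the controlled process may rest at $0$. It follows from the second when $\pi_2$ is continuous at $0$.

We next define the profile and the exponent. By Lemma \ref{l:max} below, $\lambda_*$ is finite and $\lambda(\cdot,\cdot)$ has a maximizer $(a_*,b_*)$ that is least in both coordinates. Write $\nu=\nu_{a_*,b_*}$ and set
\begin{equation}\label{e:PQ}
P_i(x)=\frac{c_i}{2s(x)}+\int_1^x(h-\lambda_*)m,\qquad
Q(x)=\begin{cases}\min_{0<a\le x}P_2(a),&0<x\le b_*,\\ \max_{b\ge x}P_1(b),&x\ge a_*.\end{cases}
\end{equation}
The two formulas agree on $[a_*,b_*]$ by Lemma \ref{l:u}. Define $u\in C^1([0,\infty))$ by
\begin{equation}\label{e:u}
u'=w:=c_1+2s(Q-P_1)=c_2-2s(P_2-Q),\qquad \nu(u)=0 .
\end{equation}
Let $\II_-$ be the family of maximal open subintervals of $(0,a_*)$ on which $Q$ is constant. Let $\II_+$ be the family of components of $\{x>b_*:w(x)>c_1\}$. We call their members \emph{transient intervals}. Either family may be empty or infinite.

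For $0<p<q<\infty$ let $\Gamma_{NN}(p,q)$, $\Gamma_{ND}(p,q)$ and $\Gamma_{DN}(p,q)$ be the least positive eigenvalues of $-\LL$ on $[p,q]$. The subscripts give the boundary conditions, Neumann or Dirichlet, at $p$ and at $q$. Put
\begin{equation}\label{e:gamma}
\gamma_0=\Gamma_{NN}(a_*,b_*),\qquad
\gamma=\min\Big\{\gamma_0,\ \inf_{(p,q)\in\II_-}\Gamma_{ND}(p,q),\ \inf_{(p,q)\in\II_+}\Gamma_{DN}(p,q)\Big\},
\end{equation}
and let $\Phi_0$ be an increasing eigenfunction for $\gamma_0$.

\begin{theorem}\label{t:main}
Under Assumption \ref{ass} the following hold.
\begin{itemize}
\item[(i)] $\lambda_0=\lambda_*$, and reflection on $[a_*,b_*]$, after an initial jump to the nearest point of this interval, is optimal for the ergodic problem.
\item[(ii)] As $r\downarrow0$,
\[
\sup_{x\ge0}\Big|V_r(x)-\frac{\lambda_0}r-u(x)-\mathcal E(r)\Big|=O(r),\qquad
\mathcal E(r):=\max_{a<b}\Big\{\frac{\lambda(a,b)-\lambda_0}{r}-\nu_{a,b}(u)\Big\},
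\]
and $0\le\mathcal E(r)\to0$.
\item[(iii)] We have $0<\gamma<\infty$, and there is a constant $\kappa$ such that
\[
\lim_{T\to\infty}\frac1T\log\,\sup_{x\ge0}\big|V_T(x)-\lambda_0T-u(x)-\kappa\big|=-\gamma .
\]
Moreover $c_1\bar x\le\kappa\le c_2\bar x$, where $\bar x$ is the mean of $\nu$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{t:third}
In addition to Assumption \ref{ass}, suppose that $\gamma=\gamma_0$ and that, for some $c>0$, $n\ge1$ and all small $d>0$,
\begin{equation}\label{e:nd}
\lambda_0-\pi_2(a_*-d)\ge cd^n,\qquad \pi_1(b_*-d)-\lambda_0\ge cd^n .
\end{equation}
Then there are $\beta_*>0$ and $\e>0$ such that, uniformly in $x\in[a_*,b_*]$,
\[
V_T(x)=\lambda_0T+u(x)+\kappa-\beta_*e^{-\gamma T}\Phi_0(x)+O(e^{-(\gamma+\e)T}).
\]
\end{theorem}

\begin{rem}
Part (i) of Theorem \ref{t:main} is a by-product of the construction of $u$; the substance lies in the expansions. Since $\kappa>0$, the functions $V_T-\lambda_0T$ and $V_r-\lambda_0/r$ always have different limits. The difference reflects the liquidation of the stock at time $T$.
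\end{rem}

\section{Preliminary Results}\label{s:prel}

The letters $c,C$ denote positive constants that may change from line to line. Fix $\lambda_1<\lambda_*$ and $0<\ell<\varrho$ such that $\pi_2\le\lambda_1$ on $[0,\ell]$ and $\pi_1\le\lambda_1$ on $[\varrho,\infty)$.

\begin{lemma}\label{l:max}
The number $\lambda_*$ is finite. The maximizers of $\lambda(\cdot,\cdot)$ form a nonempty compact subset of $\{\ell\le a<b\le\varrho\}$, and this set has a least element.
\end{lemma}

\begin{proof}
Define $P_i^\lambda$ as in \eqref{e:PQ}, with $\lambda\in\mathbb R$ in place of $\lambda_*$. Since $(1/s)'=2\mu m$,
\begin{equation}\label{e:P}
(P_i^\lambda)'=(\pi_i-\lambda)m,\qquad P_1^\lambda<P_2^\lambda,\qquad
P_1^\lambda(b)-P_2^\lambda(a)=M[a,b]\,(\lambda(a,b)-\lambda).
\end{equation}
Suppose that $\lambda=\lambda(a,b)>\lambda_1$. Then $P_2^\lambda$ is strictly decreasing on $(0,\ell]$, and $P_1^\lambda$ is strictly decreasing on $[\varrho,\infty)$. Hence $P_1^\lambda(b)=P_2^\lambda(a)$ forces $b>\ell$ and $a<\varrho$. Also $\lambda(a\vee\ell,b\wedge\varrho)>\lambda$ unless $\ell\le a<b\le\varrho$. On the latter set $\lambda(\cdot,\cdot)$ is continuous and tends uniformly to $-\infty$ as $b-a\to0$. This proves all but the last assertion.

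Let $a_*$ and $b_*$ be the smallest first and second coordinates of maximizers, and take maximizers $(a_*,b)$ and $(a,b_*)$. Then $a_*\le a<b_*\le b$, and \eqref{e:P} gives
\[
P_1(b_*)\le P_2(a_*)=P_1(b)\le P_2(a)=P_1(b_*).
\]
So $(a_*,b_*)$ is a maximizer.
\end{proof}

\begin{lemma}\label{l:u}
\begin{itemize}
\item[(i)] $Q$ is well defined, locally Lipschitz, nonincreasing, and constant on $[a_*,b_*]$ and on each transient interval. Also $Q(x)>Q(a_*)$ for $x<a_*$, and $\pi_2(a_*)=\pi_1(b_*)=\lambda_*$.
\item[(ii)] $c_1\le w\le c_2$, and $w>c_1$ on $[0,b_*)$. Outside the transient intervals, $w=c_2$ on $[0,a_*]$ and $w=c_1$ on $[b_*,\infty)$.
\item[(iii)] The transient intervals lie in $[\ell,\varrho]$, and $q<a_*$ for $(p,q)\in\II_-$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{e:P}, $P_1(b)\le P_2(a)$ for $a\le b$, with equality exactly at the maximizers. Thus
\[
P_1(x)\le\max_{b\ge x}P_1(b)\le\min_{a\le x}P_2(a)\le P_2(x),
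\]
and on $[a_*,b_*]$ both middle terms equal $P_1(b_*)=P_2(a_*)$. In particular $a_*$ is a local minimum of $P_2$ and $b_*$ is a local maximum of $P_1$, so $\pi_2(a_*)=\pi_1(b_*)=\lambda_*$. The running minimum is locally constant where it is below $P_2$; on $(0,\ell]$ it equals $P_2$ and decreases strictly. The running maximum is locally constant where it is above $P_1$, and it equals $P_1$ on $[\varrho,\infty)$.

If $Q(x)=Q(a_*)$ for some $x<a_*$, there is a maximizer $(a,b_*)$ with $a\le x$. If $Q(x)=P_1(x)$ for some $x<b_*$, there is a maximizer $(a,x)$. Both contradict the choice of $(a_*,b_*)$. All the assertions now follow from \eqref{e:u}.
\end{proof}

We use the following classical facts. The diffusion reflected on $[a,b]$ exists, is unique in law, and has boundary terms whose means grow at most linearly. Its semigroup is Feller, is symmetric with respect to $\nu_{a,b}$, has discrete spectrum and a bounded density at each positive time, and preserves monotone functions. Its generator is $\LL$ on the $C^2$ functions with zero derivative at $a$ and $b$; see \cite{IM}. We write $\mathcal P_t$ for the semigroup on $[a_*,b_*]$.

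The eigenfunctions for $\Gamma_{NN},\Gamma_{ND},\Gamma_{DN}$ have nonvanishing derivative on $(p,q)$. The eigenvalues, the normalized eigenfunctions and their derivatives depend continuously on $(p,q)$; see \cite{KZ}. \emph{We always extend eigenfunctions continuously by constants outside $[p,q]$.} Integrating the eigenvalue equation twice from the Neumann end gives
\begin{equation}\label{e:short}
\Gamma_{ND}(p,q)\wedge\Gamma_{DN}(p,q)\ge(2S[p,q]M[p,q])^{-1}.
\end{equation}
Hence $\gamma>0$, by Lemma \ref{l:u} (iii).

\subsection{The loss process}

Below, ``a.e.'' means at $x=0$ and at Lebesgue almost every $x>0$. By the occupation formula, a controlled process spends no time in a null subset of $(0,\infty)$. We use the It\^o--Meyer formula for functions that are affine near $0$ and whose derivative is locally Lipschitz apart from finitely many jumps \cite[Section IV.7]{Pro}. Controls can be spliced at a stopping time, on a product space if necessary, by splicing their Brownian motions too.

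By \eqref{e:u}, $\LL u+h-\lambda_*=-k$ a.e., where $k=-Q'/m\ge0$. We take a version with $k=\lambda_*-\pi_2\ge\lambda_*-\lambda_1$ on $[0,\ell]$, and with $k=0$ on $[a_*,b_*]$ and on the transient intervals. Put
\[
j(x,y)=\int_x^y(c_2-w)\quad(x\le y),\qquad j(x,y)=\int_y^x(w-c_1)\quad(x\ge y).
\]
Then $j(x,y)\le j(x,\zeta)+j(\zeta,y)$, with equality if $\zeta$ lies between $x$ and $y$. The \emph{loss} of a control is the nondecreasing process
\[
\Lambda_T=\int_0^T\big[k(X_t)\dd t+(c_2-w(X_t))\dd\xi^c_t+(w(X_t)-c_1)\dd\eta^c_t\big]+\sum_{0\le t\le T}j(X_{t-},X_t).
\]
It\^o's formula gives
\begin{equation}\label{e:ito}
R_T+u(X_T)=u(x)+\lambda_*T-\Lambda_T+N_T,\qquad N_T=\int_0^T(\sigma w)(X_t)\dd W_t .
\end{equation}

Call a continuous nonincreasing function $f$ \emph{tame} if $f'$ is Lipschitz apart from finitely many downward jumps and vanishes outside a compact subset of $\{x>0:w(x)>c_1\}$. Then $-f'\le C(w-c_1)$ for all large $C$. For every such $C$ and every control,
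\begin{equation}\label{e:tame}
\dd f(X_t)\le(\LL f-Ck)(X_t)\dd t+C\dd\Lambda_t+\dd(\text{martingale}).
\end{equation}
Indeed, upward pushes and the local times at the kinks only decrease $f(X)$. A downward push increases it by at most $C$ times the loss of that push. Finally, $\sigma f'$ is bounded.

The function $f_0(x)=c_1x-u(x)$ is bounded and nonincreasing. Define
\[
z(T,x)=\sup\E[f_0(X_T)-\Lambda_T],
\]
where the supremum is over all controls from $x$, admissible or not. Controls with $\E\Lambda_T=\infty$ may be ignored.

\begin{lemma}\label{l:red}
We have $V_T(x)=\lambda_*T+u(x)+z(T,x)$. Moreover, Theorem \ref{t:main} (i) holds.
\end{lemma}

\begin{proof}
For an admissible control, \eqref{e:ito} shows that $N\ge-c_2\xi_T-C$ on $[0,T]$. So $N$ is a supermartingale, and
\[
\E R_T\le\E[R_T+c_1X_T]\le\lambda_*T+u(x)+z(T,x).
\]
Conversely, take any control and let $\tau_n=\inf\{t:\xi_t+|N_t|\ge n\}$. If $\tau_n\le T$, replace the action at $\tau_n$ by a jump to $a_*$, and reflect on $[a_*,b_*]$ afterwards. Since $f_0$ and $j(\cdot,a_*)$ are bounded, this lowers $\E[f_0(X_T)-\Lambda_T]$ by at most $C\PP(\tau_n\le T)$. For the modified control $N$ is a martingale on $[0,T]$. Now add a jump to $1/n$ at time $T$ and reflect on $[1/n,1]$ thereafter. This adds at least $c_1X_T-c_2/n$ to $R_T$ and produces an admissible control. Letting $n\to\infty$ proves the identity.

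Since $z\le f_0(0)$, we obtain $\lambda_0\le\lambda_*$. Reflection on $[a_*,b_*]$ has no loss after time $0$, so \eqref{e:ito} gives $\E R_T=\lambda_*T+O(1)$ for this policy.
\end{proof}

We now build controls with small total loss. Given $\e>0$, select finitely many transient intervals so that the others have total length at most $\e/(c_2-c_1)$. Define a control $Y^\e$ by repeating the following rules.
\begin{itemize}
\item Suppose the state is $y>b_*$. If $y\in(p,q]$ for a selected $(p,q)$, reflect at $q$ until $p$ is reached. Otherwise jump down to the nearest right endpoint of a selected interval or of $[a_*,b_*]$.
\item Suppose the state is $y<a_*$. If $y\in[p,q)$ for a selected $(p,q)$, reflect at $p$ until $q$ is reached. Otherwise jump up to the nearest left endpoint of a selected interval or of $[a_*,b_*]$.
\item From the time $\varsigma$ at which $[a_*,b_*]$ is reached, reflect on $[a_*,b_*]$.
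\end{itemize}

\begin{lemma}\label{l:Y}
The control $Y^\e$ is admissible, takes values in $[\ell,\varrho]$ for $t\ge0$, and has total loss at most $\e$. If $0<\gamma'<\gamma$, then $\E e^{\gamma'\varsigma}$ is bounded uniformly in the selection and in the initial state $y\ge b_*$.
\end{lemma}

\begin{proof}
There are finitely many stages. By Lemma \ref{l:u}, the only loss comes from jumping across unselected intervals, each at most once. This gives the first sentence.

For $(p,q)\in\II_+$, let $H$ be the time needed to reach $p$ from a point of $[p,q]$ under reflection at $q$. For small $\delta>0$ we have $\Gamma_{DN}(p-\delta,q)>\gamma'$. It\^o's formula for the corresponding positive eigenfunction $\Phi$ gives $\E e^{\gamma'H}\le\Phi(q)/\Phi(p)<\infty$. Also $\E H\le t_{p,q}:=2S[p,q]M[p,q]$ for every starting point, so the Markov property gives Khasminskii's bound $\E H^i\le i!\,t_{p,q}^i$. Thus $\E e^{\gamma'H}\le(1-\gamma't_{p,q})^{-1}$ if $\gamma't_{p,q}<1$. Since $\sum_{\II_+}t_{p,q}<\infty$, the second bound applies to all but finitely many intervals, and the product of the bounds over $\II_+$ is finite. This product dominates $\E e^{\gamma'\varsigma}$.
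\end{proof}

\begin{lemma}\label{l:dpp}
For $T,t\ge0$ we have $z(T+t,x)=\sup\E[z(T,X_t)-\Lambda_t]$, the supremum being over all controls from $x$. Consequently $\sup_xz(T,x)$ is nonincreasing in $T$, and $\inf_xz(T,x)$ is nondecreasing in $T$.
\end{lemma}

\begin{proof}
An initial jump shows that $z(T,\cdot)$ is Lipschitz with constant $c_2-c_1$. Let $B_i=\{(i-1)\e\le X_t<i\e\}$ for $i\ge1$. Conditionally on $B_i$, the part of a control after time $t$, preceded by a jump from $i\e$ to $X_t$, is a control from $i\e$. This gives ``$\le$'' up to $C\e$. Conversely, on $B_i$ one may jump to $i\e$ at time $t$ and continue with an independent control that is $\e$-optimal for $z(T,i\e)$. This gives ``$\ge$'' up to $C\e$. For the last assertion use $\Lambda\ge0$ and the controls $Y^\e$.
\end{proof}

\section{The Abelian Limit}\label{s:abel}

The idea is to compare the discounted problem with the ergodic problem whose running reward is $h-ru$.

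\begin{proof}[Proof of Theorem \ref{t:main} (ii)]
\emph{Step 1.} Let $\lambda^r=\sup_{a<b}\{\lambda(a,b)-r\nu_{a,b}(u)\}$. Since $\nu(u)=0$, we have $\lambda^r\ge\lambda_0$. Since $u\ge u(0)$, the reward $h-ru$ satisfies Assumption \ref{ass} for small $r$, with the same $\ell$ and $\varrho$. The sign of $h$ was not used in Lemmas \ref{l:max} and \ref{l:u}, in \eqref{e:ito}, or in the construction of $Y^\e$. We mark the objects belonging to $h-ru$ by a superscript $r$, and we normalize $u^r(0)=u(0)$.

The pairs $(a^r,b^r)$ lie in $[\ell,\varrho]^2$ and satisfy $\lambda(a^r,b^r)\ge\lambda_0-Cr$ and
\begin{equation}\label{e:E}
0\le\mathcal E(r)=(\lambda^r-\lambda_0)/r\le-\nu_{a^r,b^r}(u).
\end{equation}
Hence any limit point $(a,b)$ as $r\downarrow0$ maximizes $\lambda(\cdot,\cdot)$ and has $\nu_{a,b}(u)\le0$. In particular $a\ge a_*$ and $b\ge b_*$. Because $u$ is strictly increasing, $\nu_{a,b}(u)$ is strictly increasing in $a$ and in $b$. So $(a,b)=(a_*,b_*)$. Therefore $(a^r,b^r)\to(a_*,b_*)$, and $\mathcal E(r)\to0$ by \eqref{e:E}.

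\emph{Step 2.} On $[\ell,\varrho]$ we have $P_i^r-P_i=O(r)$ uniformly. For small $r$ the midpoint of $[a_*,b_*]$ lies in $[a^r,b^r]$. To its left, $Q$ and $Q^r$ are the minima of $P_2$ and $P_2^r$ over $[\ell,x]$. To its right, they are the maxima of $P_1$ and $P_1^r$ over $[x,\varrho]$. Hence $w^r-w=O(r)$ on $[\ell,\varrho]$. Since $w^r=w$ elsewhere, $\|u^r-u\|_\infty=O(r)$.

\emph{Step 3.} Formula \eqref{e:ito} for $h-ru$ and integration by parts give
\begin{align*}
\int_{[0,T]}e^{-rt}\dd R_t+e^{-rT}u^r(X_T)={}&u^r(x)+\int_0^Te^{-rt}\big[\lambda^r+r(u-u^r)(X_t)\big]\dd t\\
&-\int_{[0,T]}e^{-rt}\dd\Lambda^r_t+\int_0^Te^{-rt}\dd N^r_t .
\end{align*}
For an admissible control the last term is a supermartingale, as in Lemma \ref{l:red}. Moreover $u^r$ is bounded below and $\E\int e^{-rt}\dd\xi_t<\infty$. Taking expectations and letting $T\to\infty$ gives $V_r\le u^r+\lambda^r/r+\|u-u^r\|_\infty$. For the control $Y^\e$ of the perturbed problem, the state is bounded, the last term is a martingale, and $\Lambda^r\le\e$. This gives $V_r\ge u^r+\lambda^r/r-\|u-u^r\|_\infty-\e$. Step 2 and \eqref{e:E} complete the proof.
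\end{proof}

\section{The Ces\`aro Limit}\label{s:ces}

By Lemmas \ref{l:red} and \ref{l:dpp}, the task is to find the decay rate of
\[
\omega(T)=\sup_xz(T,x)-\inf_xz(T,x).
\]
Let $x\ne y$, let $X$ be any control from $x$, and let $Y=Y^\e$ start from $y$. Put them on the product space, so that they are independent. Define
\[
\tau=\inf\{t\ge0:(X_t-Y_t)(x-y)\le0\},\qquad\theta=\tau\wedge T .
\]
On $\{\tau<\infty\}$ there is a least $\vartheta\in[0,1]$ with $X_{\tau-}+\vartheta\Delta X_\tau=Y_{\tau-}+\vartheta\Delta Y_\tau$. Call the common value $\zeta$. Let $\hat X,\hat Y$ equal $X,Y$ before $\tau$, and let both equal $\zeta$ at $\tau$. These are controls on $[0,\tau]$ that keep the order of $x$ and $y$. Write $\hat\Lambda$ for the loss of $\hat X$.

\begin{lemma}\label{l:coup}
With this notation,
\begin{equation}\label{e:coup}
z(T,x)-z(T,y)\le\e+\sup_X\E\big[f_0(\hat X_\theta)-f_0(\hat Y_\theta)-\hat\Lambda_\theta\big].
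\end{equation}
In particular, $z(T,\cdot)$ is nonincreasing.
\end{lemma}

\begin{proof}
Let $Z$ equal $Y$ before $\tau$ and $X$ from $\tau$ on. It is a control from $y$. On $\{\tau\le T\}$ we have $Z_T=X_T$ and
\[
j(Y_{\tau-},X_\tau)\le j(Y_{\tau-},\zeta)+j(\zeta,X_\tau),\qquad
j(X_{\tau-},X_\tau)=j(X_{\tau-},\zeta)+j(\zeta,X_\tau).
\]
Hence $\Lambda^Z_T-\Lambda^X_T\le\Lambda^Y_\theta-\hat\Lambda_\theta\le\e-\hat\Lambda_\theta$. This also holds on $\{\tau>T\}$, where $Z=Y$ on $[0,T]$. In both cases
\[
[f_0(X_T)-\Lambda^X_T]-[f_0(Z_T)-\Lambda^Z_T]\le f_0(\hat X_\theta)-f_0(\hat Y_\theta)-\hat\Lambda_\theta+\e,
\]
which proves \eqref{e:coup}. If $x>y$, the expectation in \eqref{e:coup} is nonpositive because $f_0$ is nonincreasing.
\end{proof}

The next two lemmas construct the Lyapunov function. The first controls the time spent below $a_*$.

\begin{lemma}\label{l:A}
Let $0<\gamma'<\gamma$ and $0<\delta<a_*$. There is a tame function $A\ge0$, vanishing on $[a_*,\infty)$, such that
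$(\LL+\gamma')A\le-\1_{[0,a_*-\delta]}+Ck$ a.e.
\end{lemma}

\begin{proof}
Let $\Sigma$ be $[\ell,a_*]$ with the members of $\II_-$ removed. By Lemma \ref{l:u}, $\ell<a_*$, both points belong to $\Sigma$, and $k$ has positive integral over every neighborhood of every point of $\Sigma$. Choose a $d_0$-dense subset $\ell=x_0<\dots<x_n=a_*$ of $\Sigma$ that contains the endpoints of all gaps longer than $d_0$. Each $(x_{i-1},x_i)$ either belongs to $\II_-$ or has length at most $3d_0$. For small $d_0$, \eqref{e:gamma} and \eqref{e:short} give $\Gamma_{ND}(x_{i-1},x_i)>\gamma'$ for all $i$.

Take $0<d<\min\{\delta,\ell,b_*-a_*,a_*-x_{n-1}\}$ so small that $\beta_i=\Gamma_{ND}(x_{i-1}-d,x_i+d)>\gamma'$ for all $i$. Let $\phi_i\ge0$ be the corresponding decreasing eigenfunction. Let $\chi_i$ be the Lipschitz function that equals $1$ up to $x_i-d$, equals $0$ from $x_i+d$ on, and has derivative proportional to $-k$ in between. Put
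\[
A_i(x)=-\int_x^\infty\phi_i'\chi_i .
\]
This function is tame, satisfies $0\le A_i\le\chi_i\phi_i$, and is bounded away from zero on $[0,x_i-d]$. It vanishes on $[a_*,\infty)$; for $i=n$ this is because $k=0$ on $[a_*,b_*]$. To the left of $x_{i-1}-d$ it is constant. To the right of that point,
\[
(\LL+\gamma')A_i=-\beta_i\chi_i\phi_i+\tfrac12\sigma^2\phi_i'\chi_i'+\gamma'A_i\le-(\beta_i-\gamma')A_i+Ck\quad\text{a.e.}
\]
Let $A=\sum_iK_iA_i$ with $K_i>0$. On $(x_{i-1}-d,x_i-d]$ we get
\[
(\LL+\gamma')A\le-cK_i+\gamma'\sum_{i'>i}K_{i'}A_{i'}(0)+Ck,
\]
where $c$ does not depend on the weights. Choose $K_n,K_{n-1},\dots,K_1$ in this order so that the right side is at most $-1+Ck$. On $[0,\ell-d]$ the same bound holds after enlarging $C$, because $k\ge\lambda_*-\lambda_1$ there. Beyond $a_*-d$ every term is at most $Ck$.
\end{proof}

Let $\mathcal D=\{(x,y):0\le x\le y,\ a_*\le y\le b_*\}$. Write $\GG=\LL_x+\LL_y+\gamma'$, where the subscript indicates the variable on which $\LL$ acts.

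\begin{lemma}\label{l:F}
Let $0<\gamma'<\gamma$. There are a constant $C_0$ and a function $F$ on $\mathcal D$ such that
\begin{gather*}
1\le F\le C_0,\qquad \GG F\le C_0k(x)\ \text{ for a.e. }x,\qquad 0\le-\partial_xF\le C_0(w(x)-c_1),\\
\partial_yF(x,a_*)=0,\qquad\partial_yF(x,b_*)\ge0 .
\end{gather*}
The function $F$ does not depend on $x$ near $x=0$. It is the sum of a $C^2$ function and a function of $x$ with Lipschitz derivative.
\end{lemma}

\begin{proof}
\emph{Step 1: the diagonal.} Let $\bar a=(a_*+b_*)/2$. Choose smooth functions $g_1,g_2$ with values in $[0,1]$ as follows. The function $g_1$ is nonincreasing, $g_1'$ has compact support in $(0,\bar a)$, and $\LL g_1(a_*)<-3\gamma'$. The function $g_2$ is nondecreasing, constant on $[0,\bar a]$, and $\LL g_2(b_*)<-3\gamma'$. For $\chi\in C_c^\infty((a_*,b_*))$ and $K>0$ put
\[
G(x,y)=1+g_1(x)+g_2(y)-K\chi(x)\chi(y)(y-x)^2 .
\]
On the diagonal, $G\ge1$ and
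\[
(\GG G)(x,x)\le\LL g_1(x)+\LL g_2(x)+3\gamma'-2K\sigma^2(x)\chi^2(x).
\]
The first three terms have a negative sum near $a_*$ and near $b_*$. Take $\chi=1$ on the rest of $[a_*,b_*]$ and $K$ large. Then $(\GG G)(x,x)<0$ for all $x\in[a_*,b_*]$.

\emph{Step 2: the triangle.} On $\mathcal T=\{a_*\le x\le y\le b_*\}$ the function $\Psi=\Phi_0(y)-\Phi_0(x)$ is nonnegative, and it is positive off the diagonal. By compactness, for a small $\alpha>0$ we have on $\mathcal T$
\begin{equation}\label{e:strict}
\Psi+\alpha G>0,\qquad-(\gamma_0-\gamma')\Psi+\alpha\GG G<0,
\end{equation}
and also $-\Phi_0'(x)+\alpha\partial_xG<0$ whenever $x\in\operatorname{supp}\chi$.

Let $\Phi_\delta$ be the increasing eigenfunction for $\gamma_\delta=\Gamma_{NN}(a_*-\delta,b_*-\delta)$. Normalize it so that $\Phi_\delta\to\Phi_0$ and $\Phi_\delta'\to\Phi_0'$ uniformly as $\delta\downarrow0$. Put
\[
F_0(x,y)=\Phi_0(y)-\Phi_\delta(x)+\alpha G(x,y).
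\]
Since $\Phi_\delta(b_*-\delta)>0$, we have $\LL\Phi_\delta\ge-\gamma_\delta\Phi_\delta$ a.e.\ on $(a_*-\delta,\infty)$. For these $x$,
\[
\GG F_0\le-(\gamma_0-\gamma')\Phi_0(y)+(\gamma_\delta-\gamma')\Phi_\delta(x)+\alpha\GG G .
\]
By \eqref{e:strict} and continuity, we may fix $\delta$ so small that the right side is negative on $\mathcal D\cap\{x\ge a_*-\delta\}$, that $F_0>0$ on $\mathcal T$, and that $\partial_xF_0<0$ for $x\in\operatorname{supp}\chi$. For the other $x$ we have $\partial_xF_0=-\Phi_\delta'+\alpha g_1'\le0$. Hence $F_0\ge c>0$ on all of $\mathcal D$.

The derivative $\partial_xF_0$ vanishes for $x$ outside a compact subset of $(0,b_*)$. So $-\partial_xF_0\le C(w-c_1)$ by Lemma \ref{l:u} (ii). Finally, $\partial_yF_0(x,a_*)=0$ and $\partial_yF_0(x,b_*)=\alpha g_2'(b_*)\ge0$.

\emph{Step 3.} On $\mathcal D\cap\{x\le a_*-\delta\}$ the function $\GG F_0$ is bounded above by some $C_1>0$. With $A$ from Lemma \ref{l:A}, a large multiple of $F_0(x,y)+C_1A(x)$ has all the required properties.
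\end{proof}

\begin{prop}\label{p:up}
For each $0<\gamma'<\gamma$ there is a constant $C$ such that $\omega(T)\le Ce^{-\gamma'T}$ for all large $T$.
\end{prop}

\begin{proof}
By monotonicity it suffices to bound $z(T,x)-z(T,y)$ uniformly over $x<y$ with $y\ge b_*$. Let $K=\sup f_0-\inf f_0$. The expectation in \eqref{e:coup} is at most $K\PP(\tau>T)-\E\hat\Lambda_\theta$.

On $[\varsigma,\tau]$ the pair $(\hat X,\hat Y)$ lies in $\mathcal D$, and $\hat Y=Y$ is the reflected diffusion. The two Brownian motions are independent. So Lemma \ref{l:F} and the argument for \eqref{e:tame} show that $F_t=F(\hat X_t,\hat Y_t)$ satisfies
\[
\dd F_t\le-\gamma'F_t\dd t+C_0\dd\hat\Lambda_t+\dd(\text{martingale})\qquad\text{on }(\varsigma,\tau].
\]
Let $T_0=KC_0/\gamma'$, $T\ge T_0$, and $\psi(t)=\min\{1,e^{\gamma'(t-T+T_0)}\}$. Since $F\ge1$,
\[
\dd(\psi(t)F_t)\le-\gamma'\1_{\{t>T-T_0\}}\dd t+C_0\dd\hat\Lambda_t+\dd(\text{martingale}).
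\]
Integrate over $(\varsigma,\theta]$ on the event $\{\varsigma<\tau,\ \varsigma\le T-T_0\}$ and take expectations. After division by $C_0$ this gives
\[
K\,\PP(\tau>T,\ \varsigma\le T-T_0)\le\E\psi(\varsigma)+\E\hat\Lambda_\theta .
\]
Also $\PP(\varsigma>T-T_0)\le\E\psi(\varsigma)$. Therefore
\[
K\PP(\tau>T)-\E\hat\Lambda_\theta\le(1+K)e^{-\gamma'(T-T_0)}\,\E e^{\gamma'\varsigma}.
\]
By Lemma \ref{l:Y} this is at most $Ce^{-\gamma'T}$, uniformly in $X$, $x$, $y$ and $\e$. Let $\e\downarrow0$ in \eqref{e:coup}.
\end{proof}

We now show that every eigenvalue in \eqref{e:gamma} limits the rate of decay.

\begin{prop}\label{p:low}
We have $\liminf_{T\to\infty}T^{-1}\log\omega(T)\ge-\gamma$, and also
\begin{equation}\label{e:lowc}
\liminf_{T\to\infty}T^{-1}\log\big(z(T,a_*)-z(T,b_*)\big)\ge-\gamma_0 .
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: the optimal interval and $\II_+$.} Let $\delta>0$ be small. We treat two cases together. In the first, $\beta=\Gamma_{NN}(a_*,b_*-\delta)$ and $x=b_*$. In the second, $(p,q)\in\II_+$, $\beta=\Gamma_{DN}(p+\delta,q-\delta)$ and $x=q$. Let $\Phi$ be the increasing eigenfunction for $\beta$. In both cases $-\Phi$ is tame and $\Phi'(a_*)=\Phi'(b_*)=0$. On $(a_*,\infty)$ the function $(\LL+\beta)\Phi$ is a.e.\ zero up to the right end of the interval of $\Phi$, and it is a positive constant afterwards. In particular it is nondecreasing there.

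Choose $\alpha>0$ with $\alpha\Phi'\le w-c_1=-f_0'$. Use the coupling with $y=a_*$, so that $Y$ is the reflected diffusion and $\hat X\ge\hat Y\ge a_*$. Put $D_t=\alpha(\Phi(\hat X_t)-\Phi(\hat Y_t))\ge0$. Then $f_0(\hat X_\theta)-f_0(\hat Y_\theta)\le-D_\theta$. By \eqref{e:tame} with $C=1$ and It\^o's formula for $\Phi(Y)$,
\[
\dd D_t\ge-\beta D_t\dd t-\dd\hat\Lambda_t+\dd(\text{martingale})\qquad\text{on }[0,\tau].
\]
Multiplying by $e^{\beta(t-T)}\le1$ and integrating gives $\E[D_\theta+\hat\Lambda_\theta]\ge e^{-\beta T}D_{0-}$. By \eqref{e:coup},
\[
z(T,a_*)-z(T,x)\ge\alpha\,(\Phi(x)-\Phi(a_*))\,e^{-\beta T}.
\]
As $\delta\downarrow0$, $\beta$ tends to $\gamma_0$ in the first case and to $\Gamma_{DN}(p,q)$ in the second. In particular \eqref{e:lowc} holds.

\emph{Step 2: $\II_-$.} Let $(p,q)\in\II_-$ and $\beta=\Gamma_{ND}(p,q)$. Let $\Phi$ be the decreasing eigenfunction with $\Phi(p)=1$. Recall that $q<a_*$. Define a continuous function $f$ by $f=1$ on $[0,q]$, $f=0$ on $[a_*,\infty)$, and $f'=-2cs\,(Q-Q(a_*))$ on $(q,a_*)$. Lemma \ref{l:u} (i) provides a suitable $c>0$. Then $f$ is tame, $f\ge\Phi$, and $\LL f\le ck$ a.e.

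Use the coupling with $x=a_*$ and $y=p$, and include $(p,q)$ among the selected intervals. By \eqref{e:tame}, $\E f(\hat X_\theta)\le C\E\hat\Lambda_\theta$. Choose $0<\alpha\le1/C$ with $-\alpha\Phi'\le w-c_1$. Then
\[
\E\big[f_0(\hat X_\theta)-f_0(\hat Y_\theta)-\hat\Lambda_\theta\big]
\le\E\big[\alpha f(\hat X_\theta)-\alpha\Phi(\hat Y_\theta)-\hat\Lambda_\theta\big]\le-\alpha\E\Phi(\hat Y_\theta).
\]
The process $Y$ is continuous until it reaches $q$ and stays in $[q,\infty)$ afterwards. So $\Phi(\hat Y_\theta)=\Phi(Y_\theta)$, and $e^{\beta t}\Phi(Y_t)$ is a martingale. Hence $\E\Phi(\hat Y_\theta)\ge e^{-\beta T}$. Letting $\e\downarrow0$ in \eqref{e:coup} gives $z(T,p)-z(T,a_*)\ge\alpha e^{-\beta T}$. The two steps together cover every term of \eqref{e:gamma}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main} (iii)]
By Lemma \ref{l:dpp} the intervals $[\inf z(T,\cdot),\sup z(T,\cdot)]$ are nested. By Proposition \ref{p:up} they shrink to a point $\kappa$. Thus
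\[
\omega(T)/2\le\sup_x|z(T,x)-\kappa|\le\omega(T).
\]
The limit now follows from Lemma \ref{l:red} and Propositions \ref{p:up} and \ref{p:low}. On $[a_*,b_*]$ we have $z(T,\cdot)\ge\mathcal P_Tf_0$, so $\kappa\ge\nu(f_0)=c_1\bar x$. Finally, $\kappa\le f_0(0)=\nu(u-u(0))\le c_2\bar x$.
\end{proof}

\section{The Third Term}\label{s:third}

We show that on $[a_*,b_*]$ the evolution of $z$ is linear up to an error of higher order.

\begin{lemma}\label{l:lin}
Assume \eqref{e:nd}. For all large $T$, all $t\in[1,2]$ and all $x\in[a_*,b_*]$,
\[
0\le z(T+t,x)-\mathcal P_t[z(T,\cdot)](x)\le C\omega(T)^{1+1/(3n+5)} .
\]
\end{lemma}

\begin{proof}
The first inequality follows from Lemma \ref{l:dpp}. For the second, let $X$ be any control from $x$ and let $d>0$ be small. By \eqref{e:nd}, $P_2$ decreases strictly on a left neighborhood of $a_*$. Together with Lemma \ref{l:u} (i), this shows that $Q=P_2$, and hence $k=\lambda_0-\pi_2$ a.e., on some interval $[a_*-\delta,a_*]$. Also $w(y)-c_1=2s(y)\int_y^{b_*}(\pi_1-\lambda_0)m$ on $[a_*,b_*]$. Thus
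\begin{equation}\label{e:poly}
k\ge cd^n\ \text{ a.e.\ on }[a_*-\delta,a_*-d],\qquad w-c_1\ge cd^{n+1}\ \text{ on }[0,b_*-d].
\end{equation}

\emph{Step 1.} We claim that
\begin{equation}\label{e:occ}
\E\int_0^t\1_{\{X_{t'}<a_*\}}\dd t'\le C(d+d^{-n}\E\Lambda_t).
\end{equation}
Apply \eqref{e:tame} to the function $A$ of Lemma \ref{l:A}. Since $A(x)=0$ and $A\ge0$, the expected time in $[0,a_*-\delta]$ is at most $C\E\Lambda_t$. By \eqref{e:poly}, the expected time in $[a_*-\delta,a_*-d]$ is at most $Cd^{-n}\E\Lambda_t$. For the remaining part, fix a smooth $\chi\ge0$ that equals $1$ on $[0,a_*]$ and has compact support in $[0,b_*)$. Consider a function with derivative $-2s(y)\chi(y)\int_0^y\1_{(a_*-d,a_*)}m$. It is tame uniformly in $d$, its oscillation is $O(d)$, and its image under $\LL$ is $-\1_{(a_*-d,a_*)}+O(d)$. By \eqref{e:tame}, the expected time in $(a_*-d,a_*)$ is at most $C(d+\E\Lambda_t)$.

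\emph{Step 2.} Let $f$ be smooth, nonincreasing, and constant on $[0,a_*]$ and on $[b_*,\infty)$, with $|\LL f|\le B$. Extend $v(t,\cdot)=\mathcal P_tf$ by constants outside $[a_*,b_*]$. On $[a_*,b_*]$ we have $\partial_tv=\LL v=\mathcal P_t\LL f$ and $\partial_yv\le0$, and $\partial_yv$ vanishes at both ends. It follows that
\[
|\partial_tv|\le B,\qquad-\partial_yv(t,y)\le CB(b_*-y),\qquad
\partial_tv(t,b_*)=\tfrac12\sigma^2(b_*)\,\partial_{yy}v(t,b_*-)\ge0 .
\]
Fix a smooth nondecreasing $g$ such that $g'=1$ near $b_*$ and $g'$ has compact support in $\{w<c_2\}$. For a suitable constant $C_1$, the function $\tilde v=v+C_1Bd\,g$ is nondecreasing in $y$ on $[b_*-d,\infty)$. Using \eqref{e:poly}, we obtain
\[
-CBd^{-n-1}(w-c_1)\le\partial_y\tilde v\le CB(c_2-w),\qquad
(\LL-\partial_t)\tilde v\le B\1_{[0,a_*)}+CBd .
\]
The function $\tilde v$ is $C^1$, and $\partial_{yy}\tilde v$ is bounded and continuous off the lines $y=a_*,b_*$. So It\^o's formula applies to $t'\mapsto\tilde v(t-t',X_{t'})$, by mollification. With \eqref{e:occ} it gives
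\begin{equation}\label{e:smooth}
\E f(X_t)\le\mathcal P_tf(x)+CB(d+d^{-n-1}\E\Lambda_t).
\end{equation}

\emph{Step 3.} Let $f:[0,\infty)\to[0,1]$ be nonincreasing and let $\rho>0$ be small. Take the function of $y$ that equals $1$ for $y\le a_*+2\rho$ and $f((y\wedge(b_*-2\rho))-\rho)$ otherwise, and mollify it with a kernel supported in $[-\rho,\rho]$. The result $f_\rho$ is as in Step 2, with $B=C\rho^{-2}$. It satisfies $f_\rho\ge f$ and $\int_{a_*}^{b_*}(f_\rho-f)\le C\rho$. The density of $\mathcal P_t$ is bounded uniformly in $t\ge1$. So \eqref{e:smooth} with $d=\rho^3$ yields
\[
\E f(X_t)\le\mathcal P_tf(x)+C\rho+C\rho^{-3n-5}\E\Lambda_t .
\]
Apply this to $f=(z(T,\cdot)-\inf z(T,\cdot))/\omega(T)$, and choose $\rho$ so that $C\omega(T)\rho^{-3n-5}=1$. Then
$\E[z(T,X_t)-\Lambda_t]\le\mathcal P_t[z(T,\cdot)](x)+C\rho\,\omega(T)$, and Lemma \ref{l:dpp} completes the proof.
\end{proof}

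\begin{proof}[Proof of Theorem \ref{t:third}]
Let $\tilde\gamma>\gamma_0=\gamma$ be the next Neumann eigenvalue on $[a_*,b_*]$. By Proposition \ref{p:up}, the error in Lemma \ref{l:lin} is $O(e^{-(\gamma+\e)T})$ for some $0<\e<\tilde\gamma-\gamma$. In $L^2(\nu)$ write
\[
z(T,\cdot)=\kappa(T)-\beta(T)e^{-\gamma T}\Phi_0+z^\perp(T),
\]
where $z^\perp(T)$ is orthogonal to $1$ and $\Phi_0$. Uniformly in $t\in[1,2]$,
\begin{gather*}
|\kappa(T+t)-\kappa(T)|\le Ce^{-(\gamma+\e)T},\qquad|\beta(T+t)-\beta(T)|\le Ce^{-\e T},\\
\|z^\perp(T+1)\|_2\le e^{-\tilde\gamma}\|z^\perp(T)\|_2+Ce^{-(\gamma+\e)T}.
\end{gather*}
Summation shows that $\beta(T)=\beta_*+O(e^{-\e T})$ for some $\beta_*$, and that $\kappa(T)-\kappa$ and $\|z^\perp(T)\|_2$ are $O(e^{-(\gamma+\e)T})$. This is the expansion in $L^2(\nu)$. Since $\mathcal P_1$ is bounded from $L^2(\nu)$ to $C([a_*,b_*])$, one more use of Lemma \ref{l:lin} makes it uniform. Finally, $\beta_*\le0$ would contradict \eqref{e:lowc}.
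\end{proof}

\section{Geometric Brownian Motion Models}\label{s:gbm}

We first check the hypotheses of Theorem \ref{t:third} for concave data.

\begin{corollary}\label{c:conc}
If Assumption \ref{ass} holds and $\pi_1,\pi_2$ are concave, then there are no transient intervals, the conclusion of Theorem \ref{t:third} holds, and $V_r=\lambda_0/r+u+O(r)$ uniformly on $[0,\infty)$.
\end{corollary}

\begin{proof}
We have $P_1(a_*)<P_1(b_*)=P_2(a_*)<P_2(b_*)$. So each $\pi_i$ exceeds $\lambda_0$ somewhere in $(a_*,b_*)$, while $\pi_2(a_*)=\pi_1(b_*)=\lambda_0$. By concavity, $\pi_2<\lambda_0$ on $(0,a_*)$ and $\pi_1<\lambda_0$ on $(b_*,\infty)$. Hence $\II_\pm$ are empty and $\gamma=\gamma_0$. Concavity also shows that $(\pi_2(a)-\lambda_0)/(a-a_*)\ge c$ near $a_*$ and $(\pi_1(b)-\lambda_0)/(b_*-b)\ge c$ near $b_*$. This gives \eqref{e:nd} with $n=1$. By \eqref{e:P} it also gives
\[
\lambda(a,b)\le\lambda_0-c(a-a_*)^2-c(b-b_*)^2
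\]
near $(a_*,b_*)$. The maximum defining $\mathcal E(r)$ is attained at $(a^r,b^r)\to(a_*,b_*)$, and $\nu_{a,b}(u)$ is locally Lipschitz in $(a,b)$. Therefore $\mathcal E(r)=O(r)$.
\end{proof}

The corollary applies to the Verhulst--Pearl example in Section 7 of \cite{KXYZ}. It also applies to the model of their Section 6. There the drift is $\mu x$ with $\mu<0$ and the volatility is $\sigma x$. The reward $h$ is strictly concave and nondecreasing, with $h(0)=0$, $h'(0+)=\infty$ and sublinear growth. In logarithmic coordinates $\LL$ has constant coefficients, and we find
\begin{equation}\label{e:gbm}
\gamma=\gamma_0=\frac{(\mu-\sigma^2/2)^2}{2\sigma^2}+\frac{\pi^2\sigma^2}{2\log^2(b_*/a_*)} .
\end{equation}

\subsection{Case study: nonconcave rewards}

Both examples start from this geometric Brownian motion model and increase $h$, keeping it continuous.

\begin{example}[The exponent can be smaller than the spectral gap]
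Take $b_*<p<q$ with $q/p\ge b_*/a_*$. Increase $h$ on a compact subset of $(b_*,\infty)$ so that $\pi_1=\lambda_0$ on $[p,q]$ and $\pi_1<\lambda_0$ on the rest of $(b_*,\infty)$. Then add to $h$ a small continuous bump that is positive exactly on $(p,q)$. If the bump is small enough, then $P_1<P_1(b_*)$ on $(b_*,\infty)$, and $P_1(b)<P_2(a)$ for $b_*\le a<b$. By \eqref{e:P}, the quantities $\lambda_0$, $(a_*,b_*)$ and $\gamma_0$ are unchanged.

Now $P_1$ increases on $(p,q)$, so $\II_+$ contains an interval $(p',q)$ with $p'<p$. The eigenvalue $\Gamma_{DN}(p',q)$ is smaller than the first Dirichlet eigenvalue of $(p,q)$. The latter is given by \eqref{e:gbm} with $q/p$ in place of $b_*/a_*$. Hence $\gamma<\gamma_0$.
\end{example}

\begin{example}[The Abelian remainder can be slow]
Fix $n\ge2$. Increase $h$ on a left neighborhood of $a_*$ so that $\pi_2(a_*-d)=\lambda_0-d^n$ for small $d$, while still $\pi_2<\lambda_0$ on $(0,a_*)$. Then $\lambda_0$, $(a_*,b_*)$, $u$ and $\gamma$ are unchanged, and Theorem \ref{t:third} still applies. By \eqref{e:P}, $\lambda(a_*-d,b_*)\ge\lambda_0-Cd^{n+1}$. Since $u(a_*)<0$, we also have $\nu_{a_*-d,b_*}(u)\le-cd$. Taking $d$ to be a small multiple of $r^{1/n}$ gives $\mathcal E(r)\ge cr^{1/n}$. So Assumption \ref{ass} guarantees no fixed power rate for the convergence $V_r-\lambda_0/r\to u$, although the finite-horizon remainder is always exponentially small.
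\end{example}

\end{document}
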